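# Learning with LP Relaxations via Local Probes: Nearly Tight Exponents and a Separator Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors based on linear programming (LP) relaxations can be trained without solving any LP to optimality, but the standard methods still sweep over entire examples. We ask how much of an example a learner has to read at all. We consider pairwise models with bounded local features on a known graph of bounded degree, and data that the LP relaxation separates with Hamming margin $\gamma$. With $k$ states per variable, error $\epsilon$ can be reached by reading $\exp(O(\gamma^{-1}\log^3(k/\gamma\epsilon)))$ nodes, whatever the size of the graph. Our main results show that the exponential is unavoidable and identify the graphs on which a polynomial suffices. There are three-state models of degree six for which error $\gamma^2$ requires reading $\exp(\Omega(\gamma^{-1}/\log(1/\gamma)))$ nodes of a single example. This holds even with unlimited examples, unlimited computation and free access to all labels. For a subgraph-closed class of bounded-degree graphs and any fixed $k\ge3$, reading $\mathrm{poly}(1/\gamma,1/\epsilon)$ nodes suffices if and only if the class has strongly sublinear separators. The lower bounds use no complexity assumption.

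## 1. Introduction

A structured predictor assigns labels $y_1,\dots,y_d$ jointly, by maximizing a score that is a sum over the nodes and edges of a graph. The maximization is hard on general graphs and is often replaced by its LP relaxation. The weights of the score are then fitted by minimizing a relaxed hinge loss, which contains one LP for each training example.

Work on efficient training has steadily reduced what must be done before the weights can move. Stochastic subgradient methods process one example per update, and the number of updates does not depend on the size of the training set. Meshi, Sontag, Jaakkola and Globerson (2010) showed that even this one example need not be solved. They replace its LP by the dual and alternate a few passes of message passing with a weight update.

Each such pass still visits the whole example. Yet the dual loss is a sum over factors, just as the training objective is a sum over examples, so one may hope to sample factors too. The cost of training would then depend on the margin and the accuracy but not on the size of the graph. There is a second reason for optimism: the learner sees the correct labels, which might spare it the long-range reasoning that prediction requires.

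In this paper we determine how far these hopes are justified. We consider pairwise models with bounded local features on a known graph of bounded degree, and count *probes*, each of which reads one node of one example. For data that the LP separates with margin $\gamma$, we prove three results.

1. On every such graph, $\exp(\tilde O(1/\gamma))$ probes suffice, where $\tilde O$ hides logarithms of the number of states, the margin and the target error (Theorem 1).
2. The exponent is optimal up to logarithmic factors, both for error $\gamma^2$ with three states and for constant error with $O(\gamma^{-2})$ states (Theorem 2). One fully read example reveals the weights in our construction. Any number of examples, each read in fewer places than the bound, reveal nothing about them, even when all their labels are given.
3. For a subgraph-closed class of graphs and at least three states, polynomially many probes suffice exactly when the class has strongly sublinear separators (Theorem 3).

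The third result says that training on patches, as one does on image grids, is universal in the following sense. If it does not give a polynomial bound on such a class, then no other way of sampling the data does.

## 2. Problem Formulation

A *model* has a graph $G=(V,E)$ with $d$ nodes and degree at most $\Delta$. Node $i$ has an input $x_i$ and a label $y_i$ with at most $k$ possible states. We assume $k,\Delta\ge2$, and constants in upper bounds may depend on $\Delta$. The factors are $\mathcal C=V\cup E$, so $|\mathcal C|\le\Delta d$. Factor $c$ has a feature vector $f_c(x_c,y_c)\in\mathbb R^p$ of norm at most one, which depends only on the nodes of $c$. Weights $w$ with $\|w\|\le1$ define the potentials $\theta_c(y_c)=w\cdot f_c(x_c,y_c)$.

Let $\mathcal X$ be the set of collections $\mu=(\mu_c)_{c\in\mathcal C}$ with one distribution per factor. The local polytope $\mathcal M_L\subseteq\mathcal X$ consists of those in which each $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. We identify a labeling with its indicator in $\mathcal M_L$, and write
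$$f(x,\mu)=\sum_c\sum_z\mu_c(z)f_c(x_c,z),\qquad H(\mu,y)=\sum_i\big(1-\mu_i(y_i)\big).$$
For a distribution $P$ over examples, the relaxed hinge risk at scale $\gamma\in(0,1]$ is
$$L_\gamma(w)=\frac1d\,\mathbb E\max_{\mu\in\mathcal M_L}\Big[w\cdot\big(f(x,\mu)-f(x,y)\big)+\gamma H(\mu,y)\Big].\tag{1}$$
Up to rescaling, this is the loss used by Meshi et al. (2010), with a norm constraint in place of their regularizer. The distribution may be uniform on a training set.

We call $P$ *separable with margin $\gamma$* if $L_\gamma(w)=0$ for some $\|w\|\le1$. The LP for these weights is then tight, and its unique solution is the true labeling. This is a Hamming version of the algorithmic separability of Kulesza and Pereira (2008).

A *learner* knows the model and may draw any number of independent examples. It accesses them by adaptively chosen *probes*, each revealing $(x_i,y_i)$ for one node of one example. It outputs an arbitrary, possibly randomized predictor, which sees the whole test input. Its *error* is the expected fraction of wrong test labels, where the expectation also covers training.

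One possible predictor solves the LP for $w$ and samples each label from its marginal. Substituting that solution into Eq. 1 gives
$$\text{error}\le L_\gamma(w)/\gamma.\tag{2}$$

Finally, a *balanced separator* of an $n$-node graph is a set of nodes whose removal leaves components with at most $2n/3$ nodes. A subgraph-closed class has *strongly sublinear separators* if, for some $\eta>0$, its $n$-node members have balanced separators of size $O(n^{1-\eta})$. Examples are planar graphs and subgraphs of grids of fixed dimension.

## 3. Optimization via Local Probes

This section gives the upper bounds. The algorithm has an inference routine that can be evaluated at one factor without reading the rest of the graph, and a weight update that uses only that factor.

### 3.1. Local inference via dual updates

For an edge $e$, an endpoint $i$ and a state $a$, let $\mu_{e\to i}$ be the marginal of $\mu_e$ at $i$, and put
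$$(A\mu)_{e,i,a}=\mu_i(a)-\mu_{e\to i}(a),\qquad(B\mu)_{e,i,a}=\mu_i(a)+\mu_{e\to i}(a).$$
The Lagrangian of the LP is $\mathcal L(\mu,\delta)=\theta\cdot\mu+\delta\cdot A\mu$. Its maximum over $\mu\in\mathcal X$ is the dual objective that Meshi et al. decrease by coordinate descent.

We need updates that converge in few *parallel* rounds, since the number of rounds will appear in an exponent. We use the regularizer of Sherman (2017). Fix a strictly positive reference point $\mu^0\in\mathcal X$. At step $s\ge1$, let $\mu^{<s}$ and $\delta^{<s}$ be the sums of the iterates from steps $1,\dots,s-1$. Define
$$\mathsf P(\delta)_c\propto\mu^0_c\exp\Big(\frac1{16\Delta}\Big[s\theta+A^\top(\delta^{<s}+\delta)-\tfrac12B^\top\delta^2\Big]_c\Big),\qquad
\mathsf D(\mu)=\operatorname{clip}\Big(-\frac{A(\mu^{<s}+\mu)}{B\mu}\Big).\tag{3}$$
Squares and quotients are entrywise, and clipping is to $[-1,1]$. Each step alternates these two maps a logarithmic number of times. Appendix A proves the following.

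**Lemma 1.** *Let $\|\theta\|_\infty\le2$ and $\alpha,\xi\in(0,1/2]$. Deterministic parallel message passing can compute:*

*(a) in $O(\xi^{-1}\log^2(k/\xi))$ rounds, a point $\mu\in\mathcal M_L$ with $\theta\cdot(\mu'-\mu)\le\xi d$ for all $\mu'\in\mathcal M_L$;*

*(b) in $O(\alpha^{-1}\log^3(k/\xi))$ rounds, a point $\mu\in\mathcal M_L$ with $\theta\cdot(y-\mu)\le\alpha H(\mu,y)+\xi d$ for all labelings $y$.*

After $r$ rounds, $\mu_c$ depends only on nodes within distance $O(r)$ of $c$. It can therefore be computed with $\exp(O(r))$ probes.

### 3.2. Local inference via patches

Suppose $G$ belongs to a subgraph-closed class with separators of size $O(n^{1-\eta})$. Following Lipton and Tarjan (1980), remove separators recursively until all pieces have at most $m$ nodes. When a piece of size $n>m$ is split, charge $O(n^{-\eta})$ to each of its nodes. The pieces containing a given node shrink geometrically, so $O(dm^{-\eta})$ nodes are removed in total.

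Now delete the edges at these nodes, solve the LP on each component with fixed tie-breaking, and put product distributions on the deleted edges. For $\|\theta\|_\infty\le2$ this loses at most four per deleted edge. Taking $m=O(\xi^{-1/\eta})$ gives the guarantee of Lemma 1(a), and hence that of Lemma 1(b). Each $\mu_c$ now costs only $O(\xi^{-1/\eta})$ probes.

### 3.3. The algorithm and its cost

Algorithm 1 combines either routine with projected stochastic subgradient steps. Variant (a) minimizes Eq. 1. Variant (b) is a perceptron-like method aimed directly at the error.

> **Algorithm 1** Learning from local probes
>
> Initialize $w_1=0$. For $t=1,\dots,T$:
>
> 1. Draw an example $(x,y)$ and a uniformly random factor $c$.
> 2. Let $\theta$ be the potentials of $w_t$. In variant (a), add $\gamma\mathbf 1[a\ne y_i]$ to each $\theta_i(a)$.
> 3. Compute $\mu_c$ locally, with guarantee (a) or (b) of Lemma 1 according to the variant.
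> 4. Set $g_t=\frac{|\mathcal C|}{d}\big(\sum_z\mu_c(z)f_c(x_c,z)-f_c(x_c,y_c)\big)$.
> 5. Let $w_{t+1}$ be the projection of $w_t-g_t/(2\Delta\sqrt T)$ onto the unit ball.
>
> Variant (a) returns the average $\hat w$ of $w_1,\dots,w_T$. Variant (b) picks one of them at random, and predicts by running the same inference routine and sampling each label from $\mu_i$.

**Theorem 1.** *Consider a model as in Section 2 and any distribution $P$. Let $\epsilon\in(0,1/2]$ and $L^*=\min_{\|w\|\le1}L_\gamma(w)$.*

*(a) Variant (a) achieves $\mathbb EL_\gamma(\hat w)\le L^*+\epsilon$ with $\exp(O(\epsilon^{-1}\log^2(k/\epsilon)))$ probes in total.*

*(b) Variant (b) achieves error at most $2L^*/\gamma+\epsilon$ with $\exp(O(\gamma^{-1}\log^3(k/\gamma\epsilon)))$ probes in total. It uses only $O((\gamma\epsilon)^{-2})$ labels.*

*(c) In a subgraph-closed class with separators of size $O(n^{1-\eta})$, the two probe counts improve to $O(\epsilon^{-2-1/\eta})$ and $O((\gamma\epsilon)^{-2-1/\eta})$.*

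The proof is in Appendix A.

## 4. Previous Approaches

Stochastic subgradient methods (Ratliff et al., 2007; Shalev-Shwartz et al., 2007) remove the dependence of training on the number of examples. Meshi et al. (2010) and Hazan and Urtasun (2010) also avoid solving each example, but their updates still traverse it.

Another approach replaces the global objective by local ones, as in pseudo-max learning (Sontag et al., 2010) and decomposed learning (Samdani and Roth, 2012). The guarantees for these methods need conditions on the distribution or the potentials beyond separability. Theorem 2 shows that some such condition is needed by every method that reads only small parts of each example.

Learning from a few attributes per example was studied by Ben-David and Dichterman (1998). Bullins et al. (2016) proved limits on its precision for linear predictors. Our lower bounds also use distributions whose small views agree. The additional difficulty is to realize them with a large margin for a bounded-degree LP.

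The upper bounds rest on established ideas. Parnas and Ron (2007) turned parallel algorithms into sampling algorithms, and Yoshida (2011) estimated LP values of bounded-degree constraint satisfaction problems with a number of queries independent of their size. Some size-independent bound in Theorem 1 is therefore to be expected. We need Sherman's regularizer, also applied to optimal transport by Jambulapati et al. (2019), to obtain the right exponent.

The closest lower bound we know is that of Behnezhad et al. (2023), who show that computing approximate matchings locally takes $\Delta^{\Omega(1/\epsilon)}$ queries. Their graphs are unknown to the algorithm and have growing degree. Here the graph is known, its degree is constant, and the optimal solution of every training example is given to the learner. Theorem 3 parallels the result of Chandrasekaran et al. (2008) that treewidth governs exact inference, though that result is conditional on complexity assumptions.

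Our construction uses the secret sharing scheme of Shamir (1979), composed recursively as in Benaloh and Leichter (1988). The reduction to three states uses addition gadgets in the spirit of Průša and Werner (2015). The passage from separators to shallow minors is due to Plotkin et al. (1994), and we apply it as Dvořák and Norin (2016) do. To our knowledge, the use of secret sharing to hide information under an LP margin is new, as are Theorems 2 and 3.

## 5. Lower Bounds

Call a model *$(\gamma,\epsilon,R)$-hard* if it admits two distributions, both separable with margin $\gamma$, with the following property. Every learner that probes fewer than $2^R$ nodes of each example has error at least $\epsilon$ on one of them, even if it has any number of examples and is given all their labels.

There are two obstacles to building such a model. First, a parity tree of depth $R$ hides its output from $2^R-1$ probes, but the LP can double its fractional error at each level, leaving an exponentially small margin. We use a gate that doubles the number of probes while increasing the LP error by a factor close to one. Second, the labels display the computation we want to hide. We therefore let two computations compete, and hide the information in the one that loses.

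### 5.1. A model with two competing computations

Fix a prime $q\ge5$ and an integer $R\ge2$. Put
$$U=\mathbb F_q\setminus\{0\},\qquad N=(q-1)^R,\qquad\Lambda=\Big(\frac{q-1}{q-2}\Big)^R.$$
A *line* is an affine function from $\mathbb F_q$ to itself.

**Sharings.** A sharing of a secret $s\in\mathbb F_q$ is generated as follows, for all $a\in U^R$. Set $v_R(a)=s$. For $j=R,\dots,1$, set
$$\lambda_{j,a}(t)=v_j(a)+r_j(a_{j+1},\dots,a_R)\,t,\qquad v_{j-1}(a)=\lambda_{j,a}(a_j).\tag{4}$$
The slopes $r_j(\cdot)$ are independent and uniform in $\mathbb F_q$. Both $v_j(a)$ and $\lambda_{j,a}$ depend only on $a_{j+1},\dots,a_R$. The values $v_0(a)$ are the *shares*. Together they determine all the lines.

**Graph.** The nodes are the pairs $(j,a)$ with $1\le j\le R$ and $a\in U^R$. A *vertical* edge joins $(j-1,a)$ to $(j,a)$ for $j\ge2$. A *cell* of layer $j$ is a set of $q-1$ nodes whose indices differ only in $a_j$. Within each cell, *horizontal* edges form a cubic graph with edge expansion at least an absolute constant $h\in(0,1]$. Such graphs exist on every even number of nodes from four on (see Hoory et al., 2006). The total degree is at most five.

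**Inputs and states.** An input consists of two independent sharings, of secrets $s^+$ and $s^-$. Node $(1,a)$ holds the shares $(v_0^+(a),v_0^-(a))$, and the other nodes have no input. A state is a pair $(b,\lambda)$ of a *mode* $b\in\{+1,-1\}$ and a line, so $k=2q^2$. Let $y^b$ be the labeling that assigns $(b,\lambda^b_{j,a})$ to each node $(j,a)$.

**Score.** Each of the following events carries a penalty of one:

- The ends of a horizontal edge have different states.
- The states $(b',\lambda')$ of $(j-1,a)$ and $(b,\lambda)$ of $(j,a)$ have $(b',\lambda'(0))\ne(b,\lambda(a_j))$.
- The state $(b,\lambda)$ of $(1,a)$ has $\lambda(a_1)\ne v_0^b(a)$.

Neither $y^+$ nor $y^-$ incurs a penalty. In addition, a node of layer $R$ in state $(b,\lambda)$ earns the reward
$$\kappa\big(\sigma b-4\cdot\mathbf 1[\lambda(0)\ne0]\big),\qquad\kappa=\frac h{16\Lambda},\tag{5}$$
where $\sigma\in\{+1,-1\}$ is the sign to be learned. Let the second feature be the term $\kappa b$, and let the first collect all other terms. The features have norm at most one, and the unit vector $w^\sigma=(1,\sigma)/\sqrt2$ gives this score divided by $\sqrt2$.

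**Distributions.** Under $P_\sigma$, choose $b$ uniformly and set $s^b=0$. Set $s^{-b}=0$ if $b=\sigma$, and $s^{-b}=1$ otherwise. The label is $y^b$. In both cases $y^b$ earns $2\kappa$ more than $y^{-b}$ at each node of layer $R$.

### 5.2. What the probes reveal

A fully read example gives $b$ and $s^{-b}$, and hence $\sigma$. A partial reading gives nothing.

**Lemma 2.** *Any fixed set of fewer than $2^R$ shares has the same joint law for secret $0$ as for secret $1$.*

*Proof.* We claim that for every $S\subseteq U^R$ with $|S|<2^R$, some sharing of $1$ vanishes on $S$. For $R=0$ the set is empty. Otherwise split $S$ according to $a_R$. At most one part has $2^{R-1}$ or more elements. Let $t^*$ be its index, chosen arbitrarily if there is no such part. Use the top line $1-t/t^*$ and the zero sharing below $t^*$. Below each other $t$, use the sharing given by induction, multiplied by $1-t/t^*$. This proves the claim.

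Adding this sharing to a random sharing of $0$ yields a random sharing of $1$, and changes no share in $S$. ∎

Condition on $b$ and on the entire sharing of $s^b$. These have the same law under $P_+$ and $P_-$, and they determine all labels. By Lemma 2, the labels together with any set of fewer than $2^R$ inputs have the same law under both distributions.

Now fix the learner's random choices. The probability of a transcript is a product, over examples, of probabilities of events of this kind. The law of the learned predictor therefore does not depend on $\sigma$.

With probability one half, a test input has $s^+=s^-=0$. Its conditional law is the same under both distributions, but its label is $y^+$ under one and $y^-$ under the other. If these labelings differ on at least a fraction $\varphi$ of the nodes, then
$$\max_\sigma\ \text{error on }P_\sigma\ \ge\ \varphi/4.\tag{6}$$
Here $\varphi=1$. It remains to establish the margin, and to show that it survives two changes of representation. These three facts are proved in Appendix B. All three models have $p=2$, and the implied constants are absolute.

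**Lemma 3.** *The model of Section 5.1 is $\big(\Omega(\frac1{\Lambda R}),\frac14,R\big)$-hard.*

**Lemma 4.** *There is a model with at most three states, degree at most six and at most $14q^2RN$ nodes that is $\big(\Omega(\frac1{\Lambda R\log q}),\frac1{28q^2},R\big)$-hard.*

A *$K_m$ minor of depth $\rho$* is a family of $m$ disjoint connected subgraphs of radius at most $\rho$, every two of which are joined by an edge.

**Lemma 5.** *If a graph has a $K_m$ minor of depth $\rho\ge1$ with $m\ge14q^2RN$, then one of its subgraphs carries a model with at most three states that is $\big(\Omega(\frac1{\rho\Lambda R\log q}),\Omega(\frac1{\rho q^2}),R\big)$-hard.*

### 5.3. The exponent

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\gamma$, each of the following holds for some model with $p=2$ and some pair of distributions separable with margin $\gamma$.*

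*(a) The degree is at most five and there are $O(\gamma^{-2})$ states. Every learner probing fewer than $2^{c/\gamma}$ nodes of each example has error at least $1/4$ on one of the distributions.*

*(b) The degree is at most six and there are at most three states. Every learner probing fewer than $2^{c/(\gamma\log(1/\gamma))}$ nodes of each example has error greater than $\gamma^2$ on one of the distributions.*

*Both statements allow any number of examples and free access to their labels.*

*Proof.* For $R\ge3$ choose a prime $q$ between $R+2$ and $2R+4$. Then $\Lambda\le(1+1/R)^R\le e$. Let $c'$ be a small constant. Part (a) is Lemma 3 with $R=\lfloor c'/\gamma\rfloor$. Part (b) is Lemma 4 with $R=\lfloor c'/(\gamma\log(1/\gamma))\rfloor$. ∎

In both settings, Theorem 1(b) matches the exponent up to powers of $\log(1/\gamma)$.

The exponent in Theorem 1(a) is nearly optimal as well. Take $\gamma=8\epsilon$ in Theorem 2(a). By Eq. 2, weights with expected risk at most $\epsilon$ would give error at most $1/8$. Minimizing Eq. 1 to accuracy $\epsilon$ can thus require $2^{\Omega(1/\epsilon)}$ probes when there are $O(\epsilon^{-2})$ states.

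### 5.4. The dichotomy

**Theorem 3.** *Let $\mathcal G$ be a subgraph-closed class of graphs of bounded degree, and fix $k\ge3$. The following are equivalent.*

*(i) $\mathcal G$ has strongly sublinear separators.*

*(ii) There is a polynomial $\pi$ with the following property. For every model with at most $k$ states on a graph in $\mathcal G$, and all $\gamma,\epsilon\in(0,1/2]$, some learner making at most $\pi(1/\gamma,1/\epsilon)$ probes in total has error at most $\epsilon$ on every distribution separable with margin $\gamma$.*

*(iii) Statement (ii) holds when the bound applies to each example separately, with unlimited examples and free labels.*

*Proof.* Theorem 1(c) shows that (i) implies (ii), and (ii) clearly implies (iii). For the last implication we use a theorem of Plotkin, Rao and Smith (1994). For all positive integers $l$ and $m$, an $n$-node graph has either a $K_m$ minor of depth $O(l\log n)$ or a balanced separator of size $O(n/l+lm^2\log n)$.

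Suppose (i) fails. Fix a prime $q\ge5$, and put
$$\eta=\frac1{16q\ln q},\qquad l=\lceil n^\eta\rceil,\qquad m=\lceil n^{1/4}\rceil.$$
The second alternative gives a separator of size $O(n^{1-\eta})$, so it fails for arbitrarily large graphs in $\mathcal G$. These graphs have $K_m$ minors of depth $\rho=O(n^\eta\log n)$.

Let $R=\lfloor\ln n/(8\ln q)\rfloor$. For large $n$ we have
$$14q^2RN\le m,\qquad\rho\le e^{R/q},\qquad\Lambda\le e^{2R/q}.$$
Lemma 5 gives a hard model on a graph in $\mathcal G$. For large $n$, its margin and its error bound both exceed $\gamma=e^{-4R/q}$. Reaching error $\gamma$ at margin $\gamma$ therefore takes at least
$$2^R=(1/\gamma)^{(q\ln2)/4}$$
probes of some example. This holds for arbitrarily small $\gamma$, and $q$ is arbitrary, so (iii) fails. ∎

## 6. Discussion

We have shown that LP-based predictors on bounded-degree graphs can be learned from a number of probes independent of the size of the graph. In the worst case that number is exponential in the inverse margin. For subgraph-closed classes and at least three states, separators decide when it is polynomial.

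The lower bounds also apply to local training objectives. If each term of an objective reads fewer than $2^R$ inputs, its expectation is the same under $P_+$ and $P_-$. This includes the dual loss after a small multiple of $R$ parallel rounds from a cold start. The algorithm of Meshi et al. is not subject to the bound, because it reads whole examples and keeps their dual variables between visits. Our hard graphs have $\exp(\tilde O(1/\gamma))$ nodes, so the results are consistent with training in time polynomial in $d$.

Several questions remain. Our reduction needs three states, and we do not know whether Theorem 3 holds for binary labels. With three states, the nearly matching exponent is proved for error $\gamma^2$ and not for constant error. We also do not know whether the accuracy must appear in the exponent of Theorem 1(b).

## A. Convergence Proof

We write $\mathrm{TV}$ for total variation distance. We will use the following *repair* step. An edge distribution $\mu_e$ can be given prescribed marginals $\mu_i,\mu_j$ while moving it by at most $\mathrm{TV}(\mu_{e\to i},\mu_i)+\mathrm{TV}(\mu_{e\to j},\mu_j)$. To do so, sample from $\mu_e$ and pass each coordinate through a maximal coupling.

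**Proof of Lemma 1.** Rescaling changes only constants, so assume $\|\theta\|_\infty\le1/2$. Every column of $A$ or $B$ has at most $\Delta$ nonzero entries, each of absolute value one.

*The inner iteration contracts.* Change $\delta$ by $\zeta$ in the sup norm, keeping its entries in $[-1,1]$. The bracket in Eq. 3 changes by at most $2\Delta\zeta$. After normalization, $\log\mathsf P(\delta)$ changes by at most $\zeta/4$.

Next move $\log\mu$ along a segment at sup-norm speed $\zeta'$. The derivatives of $A\mu$ and $B\mu$ are bounded entrywise by $\zeta'B\mu$. Wherever the quotient in Eq. 3 lies in $[-1,1]$, its derivative is therefore at most $2\zeta'$ in absolute value. So $\mathsf D\circ\mathsf P$ is a contraction with factor $1/2$.

At step $s$, apply this map $I$ times starting from zero, and call the result $\tilde\delta$. Set $\mu^s=\mathsf P(\tilde\delta)$ and $\delta^s=\mathsf D(\mu^s)$. Then $\|\delta^s-\tilde\delta\|_\infty\le2^{-I}$.

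*The outer iteration has small regret.* For $z=(\mu,\delta)$ with $\mu\in\mathcal X$ and $\|\delta\|_\infty\le1$, define
$$r(z)=\tfrac12(B\mu)\cdot\delta^2+16\Delta\sum_c\mathrm{KL}(\mu_c\,\|\,\mu_c^0),\qquad F(z)=(-\theta-A^\top\delta,\ A\mu).$$
The function $\frac12ut^2+u\ln u$ is convex for $u>0$ and $|t|\le1$, since its Hessian has positive diagonal and determinant $1-t^2$. Each entry of $\mu$ occurs in at most $\Delta$ quadratic terms, so $r$ is convex. It is also nonnegative.

Let $z^s=(\mu^s,\delta^s)$ and $\Psi_s(z)=r(z)+\sum_{t\le s}F(z^t)\cdot z$. By Eq. 3, $\delta^s$ minimizes $\Psi_s(\mu^s,\cdot)$. Up to a constant on each factor, the gradient of $\Psi_s$ in $\mu$ at $z^s$ is
$$A^\top(\tilde\delta-\delta^s)+\tfrac12B^\top\big((\delta^s)^2-\tilde\delta^2\big).$$
Its sup norm is at most $2\Delta2^{-I}$. Convexity gives $\Psi_s(z^s)\le\min\Psi_s+\omega$, where $\omega=4\Delta^22^{-I}d$. Hence
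$$\min\Psi_s\ge\min\Psi_{s-1}+F(z^s)\cdot z^s-\omega.$$
Summing over $S$ steps, for every $z'=(\mu',\delta')$ we have
$$\sum_{s\le S}F(z^s)\cdot(z^s-z')\le r(z')+S\omega.$$
Each summand equals $\mathcal L(\mu',\delta^s)-\mathcal L(\mu^s,\delta')$. Let $\bar\mu$ be the average of the $\mu^s$. For $\mu'\in\mathcal M_L$ we have $A\mu'=0$, and so
$$\theta\cdot\mu'-\mathcal L(\bar\mu,\delta')\le r(\mu',\delta')/S+\omega.\tag{7}$$
Repair the edges of $\bar\mu$ to match its node marginals. This gives $\nu\in\mathcal M_L$ with
$$\theta\cdot\nu\ge\theta\cdot\bar\mu-\sum_{e,i}\mathrm{TV}(\bar\mu_i,\bar\mu_{e\to i}).\tag{8}$$

*Part (a).* Take $\mu^0$ uniform and $\delta'=-\operatorname{sign}(A\bar\mu)$. Eq. 8 gives $\theta\cdot\nu\ge\mathcal L(\bar\mu,\delta')$, and $r(\mu',\delta')=O(d\log k)$. By Eq. 7, it suffices to take $S=O(\xi^{-1}\log k)$ and $I=O(\log(1/\xi))$.

*Part (b).* Take $\mu'=y$ and the same $\delta'$, but set $\delta'_{e,i,y_i}=0$. This choice is made only in the analysis. The inequality $\theta\cdot\nu\ge\mathcal L(\bar\mu,\delta')$ remains true, because
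$$\mathrm{TV}(\bar\mu_i,\bar\mu_{e\to i})\le\sum_{a\ne y_i}|(A\bar\mu)_{e,i,a}|.$$
The quadratic part of $r(y,\delta')$ now vanishes.

Let $\nu^0$ be uniform. Obtain $\nu^j$ from a run with reference point $\mu^0=(1-\xi)\nu^{j-1}+\xi\nu^0$. Put $u_c=1-\nu^{j-1}_c(y_c)$. By convexity in $u_c$,
$$-\ln\mu^0_c(y_c)\le2\xi+u_c\ln(k^2/\xi).$$
Also $u_{ii'}\le u_i+u_{i'}$ on each edge $ii'$, so $\sum_cu_c\le(\Delta+1)H(\nu^{j-1},y)$. With $S=O(\alpha^{-1}\log(k/\xi))$ and $I=O(\log(1/\xi))$, Eq. 7 gives
$$\theta\cdot(y-\nu^j)\le\tfrac\alpha2H(\nu^{j-1},y)+\tfrac\xi2d\quad\text{for every }y.$$
Let $J=\lceil\log_2(1/\xi)\rceil+1$, and output $\mu=\sum_{j=1}^J\tau_j\nu^j$ with $\tau_j=2^{j-1}/(2^J-1)$. Since $\tau_{j+1}=2\tau_j$ and $\tau_1\le\xi$,
$$\sum_j\tau_jH(\nu^{j-1},y)\le\xi d+2H(\mu,y).$$
Averaging the preceding inequalities proves the claim. Each map in Eq. 3 takes $O(1)$ rounds, for a total of $O(JSI)$. ∎

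**Proof of Theorem 1.** Let $w^*$ attain $L^*$. Since $\|g_t\|\le2\Delta$, the usual bound for projected gradient steps (Zinkevich, 2003) gives
$$\frac1T\sum_t(w_t-w^*)\cdot g_t\le\frac{2\Delta}{\sqrt T}.\tag{9}$$
The point $\mu$ does not depend on the sampled factor. Averaging $g_t$ over that factor therefore gives $(f(x,\mu)-f(x,y))/d$.

In variant (a), $\mu$ attains the maximum in Eq. 1 at $w_t$ up to $\xi d$, and it is feasible for the maximum at $w^*$. Thus
$$\mathbb E[(w_t-w^*)\cdot g_t]\ge\mathbb EL_\gamma(w_t)-L^*-\xi.$$
Take $\xi=\epsilon/2$ and $T=\lceil(4\Delta/\epsilon)^2\rceil$. Eq. 9 and convexity give part (a).

In variant (b), take $\alpha=\gamma/2$ and $\xi=\gamma\epsilon/4$. Let $\varepsilon_t=\mathbb EH(\mu,y)/d$ be the error of iterate $t$. Lemma 1(b) and Eq. 1 give
$$\mathbb E[w_t\cdot g_t]\ge-\tfrac\gamma2\varepsilon_t-\xi,\qquad\mathbb E[w^*\cdot g_t]\le L^*-\gamma\varepsilon_t.$$
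With $T=\lceil(8\Delta/\gamma\epsilon)^2\rceil$, Eq. 9 bounds the average of the $\varepsilon_t$ by $2L^*/\gamma+\epsilon$. Each step uses at most two labels.

The probe counts follow by multiplying $T$ by the cost of one $\mu_c$ from Section 3.1, or from Section 3.2 for part (c). ∎

## B. Margin Proofs

Throughout, scores are taken with weights $(1,\sigma)$. For a score $\Phi$, the inequality $\Phi(y)-\Phi(\mu)\ge\beta H(\mu,y)$ on $\mathcal M_L$ gives margin $\beta/\sqrt2$.

**Proof of Lemma 3.** Fix an example $(x,y)$ from $P_\sigma$ and any $\mu\in\mathcal M_L$. At node $(j,a)$, say that a state $(b,\lambda)$ has

- a *wrong output* if $\lambda(0)\ne v_j^b(a)$;
- a *wrong input* if $\lambda(a_j)\ne v_{j-1}^b(a)$;
- a *wrong mode* if $b$ is not the mode of $y$.

The first two notions refer to the sharing of the state's own mode. Let $o_j,i_j,m_j$ be the probabilities of these events under $\mu$, averaged over layer $j$, and put $o_0=0$.

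Let $Q_j^{\rm h}$ be the expected horizontal penalty in layer $j$, divided by $N$. Define $Q_j^{\rm v}$ likewise for the vertical edges between layers $j-1$ and $j$, or for the input penalties if $j=1$. Put $Q=\sum_j(Q_j^{\rm h}+Q_j^{\rm v})$. The definition of the penalties gives
$$i_j\le o_{j-1}+Q_j^{\rm v},\qquad m_j\le m_R+Q.\tag{10}$$

Consider one cell, and let $\bar\mu$ be the average of its node marginals. Edge expansion $h$ implies
$$\sum_u|\phi(u)-\operatorname{mean}\phi|\le\frac2h\sum_{uu'}|\phi(u)-\phi(u')|$$
for every real function $\phi$ on the cell, where the right sum is over its edges. Apply this to each state separately. An edge $uu'$ is penalized with probability at least $\mathrm{TV}(\mu_u,\mu_{u'})$. So $\sum_u\mathrm{TV}(\mu_u,\bar\mu)$ is at most $2/h$ times the expected horizontal penalty of the cell.

For each mode, the correct line is the same throughout the cell. A line with a wrong output differs from it, and so agrees with it at no more than one point. Such a state has a wrong input at $q-2$ or more of the $q-1$ nodes. Average this fact over $\bar\mu$, replace $\bar\mu$ by $\mu_u$ at each node, and average over cells. We obtain
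$$\frac{q-2}{q-1}\,o_j\le i_j+\frac2hQ_j^{\rm h}.\tag{11}$$
Let $M=2\Lambda/h\ge2$, so that $\kappa=1/(8M)$. By induction, Eqs. 10 and 11 give $o_j\le MQ$ for every $j$.

A state with correct mode, input and output is the true state, because $a_j\ne0$ and two points determine a line. Therefore
$$\frac{H(\mu,y)}{RN}\le\max_j(m_j+i_j+o_j)\le m_R+(2M+2)Q\le m_R+3MQ.$$

Finally consider the rewards in Eq. 5. With a correct output, a state earns the true reward if its mode is correct, and $2\kappa$ less otherwise. With a wrong output, it earns at most $2\kappa$ more than the true reward. Hence
$$\frac{\Phi(y)-\Phi(\mu)}N\ge Q+2\kappa m_R-4\kappa o_R\ge\frac Q2+2\kappa m_R\ge\kappa(m_R+3MQ).$$
This proves the margin inequality with $\beta=\kappa/R$. Eq. 6 gives the error bound. ∎

**Proof of Lemma 4.** In the model above, node potentials satisfy $|\theta_u|\le1$. Each edge $e=uv$ has a penalty of the form $\mathbf 1[\pi_{e,u}(y_u)\ne\pi_{e,v}(y_v)]$, for two maps onto a common set.

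Replace $u$ by $k=2q^2$ binary *leaves*, one for each state $a$. Each leaf holds the input $x_u$. When it is on, its feature is that of state $a$ divided by seven, and when it is off its feature is zero.

A *gate* has two children and the states off, left and right. It counts as on in the last two states. The edge to its left child has penalty one if exactly one of "the gate is left" and "the child is on" holds. The right edge is defined in the same way. A *sum tree* is a balanced binary tree of gates over a set of leaves, where a single leaf is its own tree. We add the following.

- For each $u$, a sum tree over all its leaves, with penalty one if the root is off.
- For each edge $e=uv$ and each value $t$, sum trees over $\pi_{e,u}^{-1}(t)$ and $\pi_{e,v}^{-1}(t)$. Their roots are joined by an edge with penalty one if exactly one of them is on.

The degree is at most six, and there are at most $7k$ nodes per original node. Each of $y^+$ and $y^-$ has an encoding that turns on the leaves of its states and incurs none of the new penalties. Let $y'$ encode the true labeling $y$. The new score satisfies $\Phi'(y')=\Phi(y)/7$.

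Let $\nu$ lie in the new local polytope. Let $Q_u$ and $Q_e$ be the expected penalties of the structures added for $u$ and $e$, and let $Q$ be their total. Let $z_u(a)$ be the probability that leaf $(u,a)$ is on. By induction along a tree, the probability that a gate is on differs from the sum of $z$ over its leaves by at most the expected penalty below it.

It follows that $|\sum_az_u(a)-1|\le Q_u$. We can thus choose a distribution $\mu_u$ with $\|\mu_u-z_u\|_1\le Q_u$. The images of $\mu_u$ and $\mu_v$ under the maps of $e=uv$ are then within $\ell_1$ distance $Q_e+Q_u+Q_v$. Some coupling $\mu_e$ violates $e$ with at most half this probability. This defines a point $\mu$ of the original polytope. Since the original degree is at most five,
$$\Phi(\mu)\ge\sum_u\theta_u\cdot z_u-\tfrac72Q.$$
As $\Phi'(\nu)=\frac17\sum_u\theta_u\cdot z_u-Q$, we obtain
$$\Phi'(y')-\Phi'(\nu)\ge\tfrac\beta7H(\mu,y)+\tfrac12Q.$$

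The total error of the leaves under $\nu$ is at most $2H(\mu,y)+Q$. The error of a gate is at most the sum of the absolute errors in its probabilities of left and right. That sum is at most the total error of its leaves plus the expected penalty below it. Each leaf and each edge lies below $O(\log k)$ gates, so
$$H(\nu,y')=O(\log k)\,\big(H(\mu,y)+Q\big).$$
This gives the stated margin.

A probe in the new model reveals at most one original input, and the new labels are functions of the old ones. The argument of Section 5.2 therefore applies. The encodings of $y^+$ and $y^-$ differ at two leaves per original node, so Eq. 6 holds with $\varphi=2/(7k)=1/(7q^2)$. ∎

**Proof of Lemma 5.** Assign a distinct subgraph of the minor to each node $u$ of the model in Lemma 4. For each edge of that model, keep one edge between the two corresponding subgraphs. Inside the subgraph of $u$, keep a tree $T_u$ joining its center to the at most six kept edges. It has at most $6\rho+1$ nodes. Discard everything else.

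Every node of $T_u$ has the states and input of $u$, and tree edges have penalty one for disagreement. Place the features of $u$ at the center, and the features of each original edge on its kept edge, all divided by twelve. A labeling is encoded by copying its states along the trees. Let $y''$ encode $y'$, and let $\Phi''$ be the new score.

Take $\nu$ in the new polytope. Let $Q_u$ be the expected disagreement penalty in $T_u$, let $Q=\sum_uQ_u$, and let $\mu_u$ be the marginal at the center. Every marginal in $T_u$ is within total variation $Q_u$ of $\mu_u$. Repair the kept edges to obtain a point $\mu$ in the polytope of Lemma 4. Before scaling, edge potentials lie in $[-1,0]$, so the repairs lose at most $6Q$. Hence
$$\Phi''(y'')-\Phi''(\nu)\ge\tfrac1{12}\big(\Phi'(y')-\Phi'(\mu)\big)+\tfrac12Q,$$
$$H(\nu,y'')\le(6\rho+1)\big(H(\mu,y')+Q\big).$$
The margin thus falls by a factor $O(\rho)$. The fraction $\varphi$ in Eq. 6 falls by at most a factor $6\rho+1$, and each probe still reveals at most one original input. ∎

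## References

S. Behnezhad, M. Roghani, and A. Rubinstein. Local computation algorithms for maximum matching: New lower bounds. In *FOCS*, 2023.

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 56(3), 1998.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. In *NIPS*, 2016.

V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

Z. Dvořák and S. Norin. Strongly sublinear separators and polynomial expansion. *SIAM J. Discrete Math.*, 30(2), 2016.

T. Hazan and R. Urtasun. Approximated structured prediction for learning large scale graphical models. arXiv:1006.2899, 2010.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 43(4), 2006.

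A. Jambulapati, A. Sidford, and K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In *NeurIPS*, 2019.

A. Kulesza and F. Pereira. Structured learning with approximate inference. In *NIPS 20*, 2008.

R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9(3), 1980.

O. Meshi, D. Sontag, T. Jaakkola, and A. Globerson. Learning efficiently with approximate inference via dual losses. In *ICML*, 2010.

M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 381, 2007.

S. Plotkin, S. Rao, and W. D. Smith. Shallow excluded minors and improved graph decompositions. In *SODA*, 1994.

D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. PAMI*, 37(4), 2015.

N. Ratliff, J. A. Bagnell, and M. Zinkevich. (Online) subgradient methods for structured prediction. In *AISTATS*, 2007.

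R. Samdani and D. Roth. Efficient decomposed learning for structured prediction. In *ICML*, 2012.

S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: Primal estimated sub-gradient solver for SVM. In *ICML*, 2007.

A. Shamir. How to share a secret. *Comm. ACM*, 22(11), 1979.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. In *STOC*, 2011.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
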